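# A SHORT PROOF OF AN ERROR BOUND FOR THE SECANT METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short, self-contained proof of Argyros's a posteriori error bound for the secant method in Banach spaces, under Potra's Kantorovich-type hypotheses. The proof shows that one quadratic inequality passes from each iterate to the next. The additional hypothesis (H) of the original theorem is not needed.

AMS Subject Classification: Primary 65J15, 65H10

Key Words: Secant method, Banach space, A posteriori error bound

## I. Introduction

Let $f$ be a nonlinear operator acting between Banach spaces $E$ and $\hat E$, and let $\delta f(x,y)$ be a bounded linear operator approximating $f'$. From two starting points $x_{-1},x_0$, the secant method

$$x_{n+1}=x_n-\delta f(x_{n-1},x_n)^{-1}f(x_n) \tag{1}$$

produces approximations to a root $x^*$ of

$$f(x)=0. \tag{2}$$

The Banach space theory goes back to Sergeev [11] and Schmidt [10]. Potra [7], [8] obtained sharp error bounds by nondiscrete induction [9]. The main theorem of Argyros [1, Theorem 2] replaces the constant in Potra's a posteriori bound by one that is recomputed at every step. Its proof uses Potra's a priori estimates to control $\delta f(x_{n-1},x_n)$ along the whole sequence. It then assumes a further family of inequalities, called (H), in order to apply Potra's theorem again at each iterate.

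Here we prove Argyros's theorem from Potra's hypotheses alone, including the convergence of (1) and the existence of $x^*$. We show that a radius satisfying a certain quadratic inequality at one iterate still satisfies it at the next, once the length of the step has been subtracted. Radii stay positive, so every such radius bounds the total length of all remaining steps. The smallest one gives Argyros's estimate. We need no rate of convergence, majorizing sequence or earlier convergence theorem. The only tools are the Neumann series and the fundamental theorem of calculus.

The ingredients have a history. Re-establishing the hypotheses at each iterate is the idea of Kantorovich's recurrence proof for Newton's method [5], and Yamamoto [12] derived error bounds for that method from Kantorovich's theorem without nondiscrete induction. Estimates (12) and (13) below are standard; compare [1], [7]. Our quadratic inequality is the usual condition for the chord map to send a ball into itself, familiar also from the radii polynomials of [2]. Invariant sets occur in the simplified proof of Kantorovich's theorem by Ferreira and Svaiter [3], and invariants of the secant recurrences occur in Galperin [4]. Like Ortega's proof [6], the argument of [3] relies on a scalar comparison iteration.

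Our contribution is the choice of induction hypothesis. Because the radius is left free, the single computation in Lemma 1 gives invertibility, convergence and the updated error bound together.

Two scalar examples close the paper.

## II. Error estimates by admissible radii

Consider numbers $h>0$ and $q,r\ge0$ with

$$hq+2\sqrt{hr}\le1, \tag{3}$$

and put

$$s=\frac{1-hq}{2h},\qquad a=\frac{1}{2h}\sqrt{(1-hq)^2-4hr}. \tag{4}$$

Then $s\pm a$ are the roots of

$$r+ht(q+t)=t. \tag{5}$$

They are nonnegative, and they are positive if $r>0$. Since $a^2=s^2-r/h$, we have

$$(s-r)^2=a^2+r(q+r). \tag{6}$$

Lowering $h$, $q$ or $r$ preserves (3) and can only increase $s$ and $a$.

Write $U(x,t)$ for the open ball with centre $x$ and radius $t$, and let $U=U(x_0,\mu)$. We make the following assumptions, with constants $\bar h,\bar r>0$ and $\bar q\ge0$.

(p₁) *$f$ is continuous on $\bar U$ and Fréchet-differentiable on $U$.*

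(p₂) *$x_{-1}\in U$ and $\|x_0-x_{-1}\|\le\bar q$.*

(p₃) *$\delta f$ maps $U\times U$ into $L(E,\hat E)$, the operator $D_0=\delta f(x_{-1},x_0)$ is invertible, $\|D_0^{-1}f(x_0)\|\le\bar r$, and*

$$\|D_0^{-1}(\delta f(x,y)-f'(z))\|\le\bar h(\|x-z\|+\|y-z\|),\qquad x,y,z\in U. \tag{7}$$

(p₄) *$(\bar h,\bar q,\bar r)$ satisfies (3), and $\mu\ge\mu_0:=\bar s-\bar a$, where $\bar s,\bar a$ are given by (4).*

These conditions hold in the class $C(\bar h,\bar q,\bar r)$ of [1]. By (7), $\delta f(x,x)=f'(x)$ and $f'$ is Lipschitz continuous on $U$.

Whenever $x_{n-1},x_n\in U$ and $D_n=\delta f(x_{n-1},x_n)$ is invertible, set

$$q_n=\|x_n-x_{n-1}\|,\qquad r_n=\|x_{n+1}-x_n\|=\|D_n^{-1}f(x_n)\|,$$

and let $h_n$ be the least constant such that

$$\|D_n^{-1}(\delta f(x,y)-f'(z))\|\le h_n(\|x-z\|+\|y-z\|),\qquad x,y,z\in U. \tag{8}$$

It is finite by (7). When $(h_n,q_n,r_n)$ satisfies (3), let $s_n,a_n$ be the corresponding numbers (4).

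We leave aside the case of constant $\delta f$. There $f$ is affine on $U$, the point $x_1$ is already the root, and $a_n$ is undefined. In every other case $h_n>0$.

For comparison only, we recall part of Potra's result, as quoted in [1, Theorem 1]. It will not be used, and it is recovered in Proposition 1.

**Theorem 1** (Potra). *In the class $C(\bar h,\bar q,\bar r)$, the iteration (1) converges to the unique root $x^*$ of (2) in $\bar U(x_0,\mu_0)$, and*

$$\|x_n-x^*\|\le c(n):=\sqrt{\bar a^2+r_{n-1}(q_{n-1}+r_{n-1})}-\bar a,\qquad n\ge1.$$

The following is Argyros's theorem, with the hypothesis (H) removed.

**Theorem 2.** *Assume* (p₁)–(p₄), *with $\delta f$ nonconstant. Then the iteration (1) is well defined, the points $x_0,x_1,\dots$ lie in $U(x_0,\mu_0)$, and they converge to a root $x^*$ of (2). Every triple $(h_n,q_n,r_n)$ satisfies (3), and for $n\ge1$*

$$\|x_n-x^*\|\le c_1(n):=\Big[a_{n-1}^2+\|x_n-x_{n-1}\|\big(\|x_{n-1}-x_{n-2}\|+\|x_n-x_{n-1}\|\big)\Big]^{1/2}-a_{n-1}. \tag{9}$$

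In [1] the symbols $h_0,q_0,r_0$ also denote the upper bounds $\bar h,\bar q,\bar r$. Using any of these bounds in $a_0$ can only lower $a_0$ and enlarge $c_1(1)$, so (9) covers that reading too.

**Definition 1.** *A number $t>0$ is admissible at step $n$ if $x_{n-1}\in U$, $U(x_n,t)\subset U$, the operator $D_n$ is invertible, and*

$$r_n+h_nt(q_n+t)\le t. \tag{10}$$

**Lemma 1.** *If $t$ is admissible at step $n$, then $t-r_n$ is admissible at step $n+1$.*

Proof. Write $h,q,r$ for $h_n,q_n,r_n$, and put $u=t-r$ and $\theta=h(q+r)$. By (10), $u\ge ht(q+t)>0$. Hence $U(x_{n+1},u)\subset U(x_n,t)\subset U$. Since $ht(q+t)=hut+\theta r+\theta u$, inequality (10) says exactly that

$$hut+\theta r\le(1-\theta)u. \tag{11}$$

The left side is positive, so $\theta<1$.

Compare both $D_n$ and $D_{n+1}$ with $f'(x_n)$. By (8),

$$\|D_n^{-1}(D_{n+1}-D_n)\|\le hq+hr=\theta. \tag{12}$$

By the Neumann series, $D_{n+1}$ is invertible and $\|D_{n+1}^{-1}D_n\|\le1/(1-\theta)$.

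Next let $v=x_{n+1}-x_n$. Since $f(x_n)=-D_nv$, another use of (8) gives

$$\|D_n^{-1}f(x_{n+1})\|=\Big\|\int_0^1D_n^{-1}\big(f'(x_n+\tau v)-D_n\big)v\,d\tau\Big\|\le\int_0^1h(q+2\tau r)\,r\,d\tau=\theta r. \tag{13}$$

Multiplying the expressions inside the norms in (8) and (13) by $D_{n+1}^{-1}D_n$, we obtain

$$h_{n+1}\le\frac{h}{1-\theta},\qquad r_{n+1}\le\frac{\theta r}{1-\theta}. \tag{14}$$

Finally $q_{n+1}+u=t$, so by (14) and (11)

$$r_{n+1}+h_{n+1}u(q_{n+1}+u)\le\frac{\theta r+hut}{1-\theta}\le u.\qquad\blacksquare$$

Proof of Theorem 2. The number $\mu_0>0$ solves (5) for $(\bar h,\bar q,\bar r)$, so it is admissible at step $0$. By Lemma 1, the iteration is well defined and every step has an admissible number. Admissible numbers are positive, so the lemma also gives

$$r_n+r_{n+1}+\dots+r_m<t\qquad\text{whenever $t$ is admissible at step $n$ and $m\ge n$.} \tag{15}$$

Taking $n=0$ and $t=\mu_0$, we see that the iterates stay in $U(x_0,\mu_0)$ and converge to some $x^*\in\bar U$. The operators $D_n$ are uniformly bounded, by (7) with $z=x_0$. Hence $f(x_n)=-D_n(x_{n+1}-x_n)\to0$, and $f(x^*)=0$.

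Now fix $n\ge0$ and a number $t$ admissible at step $n$. Dividing (10) by $t$ gives

$$1\ge h_nq_n+h_nt+r_n/t\ge h_nq_n+2\sqrt{h_nr_n},$$

which is (3). If $r_n=0$, then $x_n=x_{n+1}=x^*$ and there is nothing more to prove. Otherwise the smaller root $s_n-a_n$ of (5) is positive and at most $t$, so it too is admissible at step $n$. By (15) and (6),

$$\|x_{n+1}-x^*\|\le\sum_{k>n}r_k\le s_n-r_n-a_n\le\sqrt{a_n^2+r_n(q_n+r_n)}-a_n=c_1(n+1).\qquad\blacksquare$$

The proof of the main theorem is now complete. We add two consequences. The first shows that the condition $a_n\ge\bar a$, assumed in [1, Proposition 1(b)], holds automatically.

**Proposition 1.** *Under the hypotheses of Theorem 2:*

(a) *$\bar a\le a_0\le a_1\le\cdots$, and hence $c_1(n)\le c(n)$ for all $n\ge1$;*

(b) *$x^*$ is the only root of (2) in $\bar U(x_0,\mu_0)$.*

Proof. (a) The monotonicity of (4) gives $\bar a\le a_0$. Both roots of (5) are at least $r$, so $s_n\ge r_n$. Let $h',r'$ be the right sides in (14). Then

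$$\frac{1-h'r_n}{2h'}=s_n-r_n,\qquad\frac{r'}{h'}=r_n(q_n+r_n).$$

By (6), the triple $(h',r_n,r')$ satisfies (3), and its values of $s$ and $a$ are $s_n-r_n$ and $a_n$. Monotonicity and (14) now give

$$s_{n+1}\ge s_n-r_n,\qquad a_{n+1}\ge a_n. \tag{16}$$

For $p\ge0$ the function $\sqrt{a^2+p}-a$ is nonincreasing in $a$, so $c_1(n)\le c(n)$.

(b) Let $y\in\bar U(x_0,\mu_0)$ be a root, and put $e_n=\|y-x_n\|$. Integrate as in (13) along the segment from $x_n$ to $y$, using the continuity of $f$ at the end point. This gives

$$e_{n+1}=\big\|D_n^{-1}\big(f(y)-f(x_n)-D_n(y-x_n)\big)\big\|\le h_ne_n(q_n+e_n).$$

Thus $e_n\le r_n+h_ne_n(q_n+e_n)$, so $e_n$ does not lie strictly between the roots $s_n\pm a_n$. If $e_n\le s_n$, it follows that $e_n\le s_n-a_n$. Then, by (5) and (16),

$$e_{n+1}\le s_n-a_n-r_n\le s_{n+1}.$$

Since $e_0\le\mu_0\le\bar s\le s_0$, these inequalities hold for all $n$. By (6), $e_{n+1}\le\sqrt{r_n(q_n+r_n)}\to0$. Hence $y=x^*$. $\blacksquare$

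## III. Applications

Let $f(x)=x^2-\alpha^2$ on $\mathbb R$, with $\alpha>0$ and $\delta f(x,y)=x+y$. Take $\mu$ large and $(\bar h,\bar q,\bar r)=(h_0,q_0,r_0)$. For positive iterates,

$$h_n=\frac1{x_{n-1}+x_n},\qquad s_n=\min(x_{n-1},x_n),\qquad a_n^2=s_n^2-|x_n^2-\alpha^2|.$$

Suppose first that $x_{-1}\ge x_0>\alpha$, the classical extremal situation for estimates of this kind. The iterates decrease to $\alpha$, so $s_n=x_n$ and $a_n=\alpha$. By (6),

$$c_1(n+1)=x_n-r_n-\alpha=x_{n+1}-\alpha.$$

Thus (9) is an equality at every step.

Next take the data of [1], namely $\alpha=4$, $x_{-1}=3$ and $x_0=3.2$. Then $a_0=1.8$, $a_1\approx3.0317$ and $a_2\approx3.9718$, and the rounded values are as follows.

| $n$ | error | $c_1(n)$ | $c(n)$ |
|---|---|---|---|
| 1 | $1.290\cdot10^{-1}$ | $2.710\cdot10^{-1}$ | $2.710\cdot10^{-1}$ |
| 2 | $1.408\cdot10^{-2}$ | $2.520\cdot10^{-2}$ | $4.213\cdot10^{-2}$ |
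| 3 | $2.240\cdot10^{-4}$ | $2.739\cdot10^{-4}$ | $6.043\cdot10^{-4}$ |

The inequality $c_1(n)\le c(n)$ of Proposition 1 can therefore be strict.
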